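\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\PiSD}{\Pi^{\mathrm{SD}}}

\title{Weakly Communicating Average-Reward CMDPs:\\ Strong Duality without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the strong duality theorem of Yu, Baek, and Lee for finite weakly communicating average-reward constrained Markov decision processes (CMDPs) over stationary policies. As in the original theorem, only feasibility is assumed and the dual minimum is attained. The proof writes down the optimal multiplier as a maximum of finitely many ratios and verifies it on a single line segment in the plane. It uses neither linear programming duality nor the geometry of the occupation measure polytope.
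\end{abstract}

\section{Introduction}

In an average-reward CMDP, an agent maximizes one long-run average while keeping a second above a threshold. Primal--dual learning algorithms replace the constraint by a multiplier, and their analysis needs to know that this replacement loses nothing.

Whether it does depends on the transition structure. For unichain models, optimizing over stationary policies is a linear program (LP), so there is no duality gap \citep{altman}. For weakly communicating models, the occupation measures of stationary policies can form a nonconvex set, and an optimal stationary policy can fail to exist. \citet{yu} proved that strong duality holds nevertheless, even without the Slater condition. This result, their Theorem~1, underlies their learning guarantees and those of \citet{yubae}.

Their proof compares the CMDP with an LP over the polytope of balanced state--action distributions. It shows that stationary policies realize the relative interior of this polytope, and then its extreme points. It matches the two optimal values by an interior argument in one case and an argument on a face in the other, and finally applies LP duality. This note proves the same theorem without the comparison.
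\begin{itemize}
\item We derive strong duality and dual attainment together from two elementary facts, both proved here. Deterministic policies suffice for unconstrained problems. A mixture of occupation measures comes from a stationary policy once it gives positive weight to a policy witnessing weak communication.
\item The argument is the same with or without the Slater condition, and it gives a formula for the smallest optimal multiplier.
\end{itemize}
The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:proofs}, and Appendix~\ref{app:related} credits its ingredients. The regret bound that \citet{yu} derive as an application is not reproved here.

\section{Preliminaries}

\paragraph{Infinite-horizon average-reward CMDP}
Fix finite state and action sets $\calS,\calA$, a transition kernel $P$, functions $r,g:\calS\times\calA\to[0,1]$, a threshold $b\in[0,1]$, and an arbitrary initial state $s_1$, which we omit from the notation. Write $\Pi$ for the stationary randomized policies and $\PiSD$ for the finite subset of deterministic ones. A policy $\pi\in\Pi$ has transition matrix $P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a)$. Its state frequencies and occupation measure are
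\[
\mu_\pi(s)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}P_\pi^t(s_1,s),
\qquad q_\pi(s,a)=\mu_\pi(s)\pi(a|s).
\]
This limit exists for every finite Markov chain \citep[Appendix~A]{puterman}. Shifting the sum by one step shows that $\mu_\pi$ is \emph{invariant}: $\mu_\pi P_\pi=\mu_\pi$. The gain of a function $f:\calS\times\calA\to\mathbb R$ is
\[
J_f^\pi=\lim_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T f(s_t,a_t)=f^\top q_\pi .
\]
A policy is \emph{feasible} if $J_g^\pi\ge b$, and the primal problem is
\begin{equation}\label{eq:cmdp}
J^*=\sup\{J_r^\pi:\pi\in\Pi,\ J_g^\pi\ge b\}.\tag{CMDP}
\end{equation}

\paragraph{Weakly communicating setting}
We use the same definition as \citet{yu}. There are a policy $\sigma\in\Pi$ and a set $C\subseteq\calS$ such that $C$ is the only closed irreducible class of $P_\sigma$, and each state outside $C$ is transient under every policy in $\Pi$. In a finite chain, every state leads to some closed irreducible class. Hence, under $\sigma$, each state of $C$ is accessible from all of $\calS$.

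\section{Strong duality}\label{sec:duality}

For $\lambda\ge0$, the Lagrangian and the dual function are
\[
\calL(\pi,\lambda)=J_r^\pi+\lambda(J_g^\pi-b),
\qquad D(\lambda)=\sup_{\pi\in\Pi}\calL(\pi,\lambda).
\]
The following is Theorem~1 of \citet{yu}, with the multiplier made explicit.

\begin{theorem}\label{thm:main}
Consider a finite weakly communicating CMDP with any initial state, and assume that \eqref{eq:cmdp} has a feasible policy. Set
\begin{equation}\label{eq:lambda}
\lambda^*=\max\left(\{0\}\cup
\left\{\frac{J_r^d-J^*}{b-J_g^d}:\ d\in\PiSD,\ J_g^d<b\right\}\right).
\end{equation}
Then:
\begin{enumerate}
\item $D$ attains its minimum over $[0,\infty)$, and $\lambda^*$ is the smallest minimizer.
\item There is no duality gap: $D(\lambda^*)=J^*$.
\end{enumerate}
\end{theorem}

\subsection{Challenges and techniques: strong duality}

There are two obstacles. Without the Slater condition, convexity alone would not give a finite multiplier. Moreover, a mixture of two occupation measures need not come from a stationary policy. One lemma deals with each.

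\begin{lemma}\label{lem:det}
In any finite CMDP, $D(\lambda)=\max_{d\in\PiSD}\calL(d,\lambda)$ for every $\lambda\ge0$.
\end{lemma}

\begin{lemma}\label{lem:mix}
Assume weak communication. Let $\pi_0=\sigma$ and $\pi_1,\pi_2\in\Pi$, and let $w_0>0$ and $w_1,w_2\ge0$ sum to one. Then some $\pi\in\Pi$ has $q_\pi=\sum_{i=0}^2w_iq_{\pi_i}$.
\end{lemma}

To see how they combine, draw each policy as the point $(J_r^\pi-J^*,\,J_g^\pi-b)$. By the definition of $J^*$, no such point lies in the open positive quadrant. By Lemma~\ref{lem:mix}, no segment between two such points enters that quadrant either, because the weight of $\sigma$ can be arbitrarily small.

Now increase $\lambda$ from zero until the half-plane $x+\lambda y\le0$ contains every infeasible deterministic policy. There are finitely many, so this happens at a finite value, namely $\lambda^*$. If a feasible policy were left outside the half-plane, then $\lambda^*$ would be positive and an infeasible policy would lie on the boundary line. The segment between these two would enter the quadrant. So the half-plane contains all deterministic policies, and Lemma~\ref{lem:det} gives $D(\lambda^*)\le J^*$.

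\paragraph{Comparison with the earlier proof}
\citet{yu} also use deterministic optimal policies, and their treatment of the relative interior builds a policy by the same normalization as Lemma~\ref{lem:mix}. What the present proof removes is everything between these two ingredients and the theorem. It needs no polytope, no description of its relative interior, no realization of extreme points, no comparison of two optimal values, and no LP duality. In particular, mixing is invoked only after a strictly feasible policy has appeared, so the failure of the Slater condition needs no separate argument.

\paragraph{Discussion on multichain CMDPs}
Weak communication enters only through Lemma~\ref{lem:mix}. \citet{yu} ask whether the theorem extends to multichain models. An example of \citet[Figure~2]{brazdil}, read as a CMDP, shows that it does not. At the initial state, the agent either stays and receives $(r,g)=(0,1)$, or moves to an absorbing state where $(r,g)=(1,0)$. A stationary policy either never moves or eventually moves almost surely, so its gains are $(0,1)$ or $(1,0)$. For $b=1/2$ the Slater condition holds, yet
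\[
J^*=0,\qquad D(\lambda)=\max\{\lambda/2,\ 1-\lambda/2\}\ge1/2 .
\]

\section{Conclusion}

Strong duality for weakly communicating CMDPs reduces to a statement about finitely many points in the plane. Finiteness supplies the multiplier, and approximate mixing of two deterministic policies shows that it closes the gap.

\appendix

\section{Related work}\label{app:related}

\paragraph{Duality for average-reward CMDPs}
The theorem is due to \citet{yu}, whose proof is the only earlier one we know at this generality. They trace their description of the realizable occupation measures to a remark of \citet{mannor}. Handling one constraint with a multiplier and two deterministic policies goes back to \citet{beutler}, under an accessibility hypothesis. \citet{sun} describe the dual function of a communicating model as a finite envelope over deterministic policies. They realize mixtures by randomizing once at the start, which in general is not a stationary policy. The choice \eqref{eq:lambda} is the standard way to solve linear inequalities in one unknown, as in Fourier--Motzkin elimination.

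\paragraph{The two lemmas}
Lemma~\ref{lem:det} and its vanishing-discount proof are classical \citep{blackwell,derman}. The idea behind Lemma~\ref{lem:mix}, perturbing state--action frequencies so that the induced chain becomes connected, is used by \citet{ross}, \citet[Section~5]{brazdil}, and \citet{yu}. The contribution of this note is the direct passage from these two facts to the full theorem.

\section{Additional preliminaries}\label{app:prelim}

We need three textbook facts, and include their proofs. In the first two, $Q$ is a finite stochastic matrix and $\mu$ is an invariant distribution of $Q$.

\begin{enumerate}
\item[(F1)] \emph{$\mu$ vanishes on transient states.}

If $s$ is transient, then $Q^t(s',s)\to0$ for every $s'$, so $\mu(s)=(\mu Q^t)(s)\to0$.

\item[(F2)] \emph{If a state $c$ is accessible from every state, then $\mu(c)>0$ and $\mu$ is the only invariant distribution.}

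Every nonzero vector $\nu\ge0$ with $\nu Q=\nu$ is positive at $c$, because $\nu(c)\ge\nu(s)Q^t(s,c)$ for all $s,t$. Suppose that $h$ is the difference of two distinct invariant distributions. Its positive part satisfies $h^+Q\ge(hQ)^+=h^+$, and equality holds because both sides have the same total mass. Likewise $h^-Q=h^-$. Both parts are nonzero, so both are positive at $c$, which is impossible.

\item[(F3)] \emph{If $(u_t)$ is bounded and $\bar u_T=\frac1T\sum_{t=1}^Tu_t\to u$, then $(1-\beta)\sum_{t\ge1}\beta^{t-1}u_t\to u$ as $\beta\uparrow1$.}

The expression equals $\sum_{T\ge1}(1-\beta)^2T\beta^{T-1}\bar u_T$. The weights are nonnegative and sum to one, and each tends to zero.
\end{enumerate}

\section{Missing proofs for Section~\ref{sec:duality}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:det}}

Put $f=r+\lambda(g-b)$, so that $\calL(\pi,\lambda)=J_f^\pi$. For $\beta\in(0,1)$, the equation
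\[
v(s)=\max_a\Big\{f(s,a)+\beta\sum_{s'}P(s'|s,a)v(s')\Big\},\qquad s\in\calS,
\]
has a solution, since its right side is a contraction in the supremum norm. Let $d_\beta\in\PiSD$ select maximizing actions. Iterating the equation gives, for every $\pi\in\Pi$,
\[
\mathbb E_\pi\sum_{t\ge1}\beta^{t-1}f(s_t,a_t)\ \le\ v(s_1)\ =\
\mathbb E_{d_\beta}\sum_{t\ge1}\beta^{t-1}f(s_t,a_t).
\]
As $\PiSD$ is finite, $d_\beta$ equals a fixed policy $d$ along some sequence $\beta\uparrow1$. Multiply by $1-\beta$ and apply (F3) along this sequence. This gives $J_f^\pi\le J_f^d$ for every $\pi\in\Pi$. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}

Put $q=\sum_iw_iq_{\pi_i}$ and $\mu=\sum_iw_i\mu_{\pi_i}$, so that $\mu(s)=\sum_aq(s,a)$. By (F1), $\mu$ vanishes outside $C$. By (F2), $\mu\ge w_0\mu_\sigma>0$ on $C$. Define
\[
\pi(a|s)=\begin{cases}q(s,a)/\mu(s),&s\in C,\\ \sigma(a|s),&s\notin C.\end{cases}
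\]
Then $\mu(s)\pi(a|s)=q(s,a)$ for all $s,a$, and therefore
\[
\mu P_\pi=\sum_{s,a}q(s,a)P(\cdot|s,a)=\sum_iw_i\mu_{\pi_i}P_{\pi_i}=\mu .
\]
Since $q\ge w_0q_\sigma$ and $\mu_\sigma>0$ on $C$, we have $\pi(a|s)>0$ whenever $\sigma(a|s)>0$. So the states of $C$ remain accessible from all of $\calS$ under $\pi$. By (F2), $P_\pi$ has only one invariant distribution. Hence $\mu_\pi=\mu$ and $q_\pi=q$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Feasibility makes $J^*$ finite. For $\pi\in\Pi$, write
\[
z_\pi=(x_\pi,y_\pi)=(J_r^\pi-J^*,\ J_g^\pi-b),
\qquad\text{so that}\qquad
\calL(\pi,\lambda)=J^*+x_\pi+\lambda y_\pi .
\]
By the definition of $J^*$,
\begin{equation}\label{eq:opt}
y_\pi\ge0\quad\Longrightarrow\quad x_\pi\le0 .
\end{equation}

\paragraph{Step 1: No segment $[z_{\pi_1},z_{\pi_2}]$ meets $(0,\infty)^2$.}
If a point $z$ of the segment had positive coordinates, then so would $(1-\varepsilon)z+\varepsilon z_\sigma$ for small $\varepsilon>0$. Gains are linear in the occupation measure, so by Lemma~\ref{lem:mix} this point equals $z_\pi$ for some $\pi\in\Pi$. This contradicts \eqref{eq:opt}.

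\paragraph{Step 2: Every $e\in\PiSD$ satisfies $x_e+\lambda^*y_e\le0$.}
By \eqref{eq:lambda}, $\lambda^*$ is the least $\lambda\ge0$ such that $x_d+\lambda y_d\le0$ for all $d\in\PiSD$ with $y_d<0$. Suppose that $x_e+\lambda^*y_e>0$. Then $y_e\ge0$, so $x_e\le0$ by \eqref{eq:opt}. This forces $y_e>0$ and $\lambda^*>0$. The maximum in \eqref{eq:lambda} is therefore attained by some $d\in\PiSD$, which has
\[
y_d<0,\qquad x_d+\lambda^*y_d=0 .
\]
Let $(x(t),y(t))=(1-t)z_d+tz_e$. The function $y(t)$ is strictly increasing and vanishes at some $t_0\in(0,1)$. At that point,
\[
x(t_0)=x(t_0)+\lambda^*y(t_0)=t_0\,(x_e+\lambda^*y_e)>0 .
\]
Both coordinates are thus positive for $t$ slightly above $t_0$, contrary to Step~1.

\paragraph{Step 3: Conclusion.}
Step~2 and Lemma~\ref{lem:det} give $D(\lambda^*)\le J^*$. For every $\lambda\ge0$ and every feasible $\pi$, we have $D(\lambda)\ge\calL(\pi,\lambda)\ge J_r^\pi$, so $D(\lambda)\ge J^*$. Hence
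\[
D(\lambda^*)=J^*=\min_{\lambda\ge0}D(\lambda).
\]
Finally, if $0\le\lambda<\lambda^*$, then some $d\in\PiSD$ has $x_d+\lambda y_d>0$, and so $D(\lambda)>J^*$. Thus $\lambda^*$ is the smallest minimizer. \qed

\end{document}
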